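# Attempts versus Latency in the Transactional Conflict Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the transactional conflict problem of Alistarh, Haider, Kübler and Nadiradze, a transaction that receives a conflicting request may take a grace period before it aborts. They show that doubling the range of the grace period after each abort yields a commit within logarithmically many attempts, with probability 1/2. This bound depends on the time the receiver needs to commit, which can include the grace periods of other transactions.

We ask how many attempts are needed once this waiting is counted. There are $n$ threads, an adversary chooses the start times and up to $\gamma$ requests per attempt, and aborted transactions restart immediately. Under the original restrictions on conflicts, the threshold is $(1+o(1))\gamma/\log_2\gamma$ attempts. Below it, every contention manager, even a centralized randomized one, can be forced to take $2^{\Omega(n/\log\gamma)}$ times the transaction length to commit some transaction. At the threshold, a local rule achieves expected latency independent of $n$. The rule uses $\gamma$, a bound on the transaction length, and the parity of the conflict chain.

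If conflicts are only required to be acyclic, and a receiver sees only its first requestor, locality becomes expensive. For $\gamma\ge5\log_2 n$, local managers with polynomial latency need $\Omega(\gamma n/\log n)$ expected attempts, while a centralized manager needs at most $\gamma+1$.

## 1 Introduction

The ski rental problem [7] asks how long to pay a recurring cost before paying once to end it. Alistarh, Haider, Kübler and Nadiradze [1] found a version of this question in transactional memory. When a *requestor* asks for data held by a *receiver*, the system may wait for a grace period before aborting one of them. They give competitive distributions for this period.

A good decision for each conflict can still starve a transaction. In Section 7 of [1], the authors therefore double a transaction's nominal abort cost after every abort. They prove that logarithmically many attempts then suffice with probability 1/2.

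Their conflict model also lets a receiver become a requestor during its own grace period. A longer grace period therefore helps the transaction that takes it, but lengthens the attempts of those waiting behind it. These need longer grace periods in turn. We study how few attempts can be guaranteed before this feedback makes the *latency*, the time from a transaction's first start to its commit, exponential.

**Contribution.** Let each attempt run for at most $y$ time, excluding waiting, and make at most $\gamma$ requests. An adversary chooses the start times and the conflicts of each attempt. Restarts are immediate, as in [1]. Logarithms are to base 2.

- Under the three conflict assumptions of [1], suppose a manager commits each transaction within $\gamma/(\log\gamma+\log\log\gamma+O(1))$ attempts with probability 1/2. We show that its worst-case expected latency is $y\cdot2^{\Omega(n/\log\gamma)}$. This covers requestor wins, requestor aborts and all hybrids, even with global knowledge (Section 5.1).
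- In the same model, we give a local requestor-wins rule that needs $\lceil\gamma/(\log\gamma-\log\ln\gamma)\rceil$ attempts and has expected latency $O(\gamma^2y/\log\gamma)$. It must know $\gamma$ and $y$. The two bounds on attempts agree, including the leading constant (Section 5.2).
- We deduce that the doubling rule itself can have latency $y\cdot2^{\Omega(n/\log n)}$ when $\gamma=n$ and its initial abort cost is at least $y/\mathrm{poly}(n)$ (Section 5.3).
- We then keep only the assumption that conflicts are acyclic. For $\gamma\ge5\log n$, a local manager whose receivers see only their first request needs $\Omega(\gamma n/\log n)$ expected attempts to achieve expected latency $y\cdot\mathrm{poly}(n)$. Latency $O(\gamma ny)$ is achievable locally with $O(\gamma n)$ attempts, using identifiers and a clock, and centrally with $\gamma+1$ attempts (Section 6).

**Techniques.** The threshold has a simple explanation. Suppose a receiver takes a long grace period with probability $p$ and otherwise aborts at once. An attempt can succeed by taking a long grace period itself, with probability $p$. It can also succeed by meeting no receiver that takes one, with probability $(1-p)^\gamma$. Our rule alternates these two roles along a conflict chain. The probabilities balance at $p\sim\ln\gamma/\gamma$.

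For the lower bound, the adversary turns the progress guarantee against the manager. If $a$ attempts suffice with probability 1/2, then $a$ successive requests to a new transaction have an even chance of waiting for its commit. An attempt can be put through about $\gamma/a$ such trials. Once this number sufficiently exceeds $\log a$, even the luckiest of $a$ attempts is likely to need two such waits before it can commit. The waiting time then doubles at each level of a recursion.

**Implications.** The doubling rule resembles backoff, but delaying aborts is much weaker than delaying restarts. With delayed restarts, two attempts suffice for latency $O((\gamma+n)y)$. Without them, a bound on attempts that is logarithmic in $\gamma$ and $n$ is incompatible with polynomial latency already at $\gamma=n$.

## 2 Related Work

The closest work is [1], from which we take the conflict model and the form of the progress guarantee. It gives no lower bound on the number of attempts.

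The Greedy manager of Guerraoui, Herlihy and Pochon [6] uses timestamps to bound the time to commit. Competitive analyses of makespan followed, including [2, 11]. Keidar and Perelman [8] study which aborts can be avoided while preserving correctness. We know of no earlier lower bound trading the attempts of each transaction against its latency.

Exponential waiting without aborts is familiar from nested locks; see Takada and Sakamura [12] and Biondi, Brandenburg and Wieder [3]. Our lower bounds use the same nesting effect and determine how many aborts are needed to remove it.

Database systems shorten waiting chains by restarts, as in the running-priority and wait-depth-limited methods [5, 13]. Our parity rule is in this spirit, though it bounds the duration of waits rather than the length of chains. Our centralized manager combines priority for the oldest transaction [6, 10] with protection after a fixed number of aborts, as in FBLT [4]. The adversary of Section 5.1 abandons a trial at a fixed cutoff, a device familiar from restarting Las Vegas algorithms [9].

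## 3 Model and Preliminaries

### 3.1 Transactions and Managers

There are $n$ threads, each executing one transaction at a time. An adversary decides when an idle thread starts a transaction, and chooses its *length* in $[0,y]$. Threads in [1] are never idle; our idle periods stand for runs of short transactions that meet no conflict.

A transaction consists of *attempts*. At any moment an attempt is either running or stalled. The adversary may make a running attempt *request* the current attempt of another thread. The requestor is then stalled until that attempt ends or the requestor is aborted. Each attempt makes at most $\gamma$ requests, at any points of its run, including the end. It commits once it has run for its length and finished its requests.

An aborted transaction starts a new attempt immediately, with the same length. As in [1], the new attempt is free of conflicts until the adversary chooses some for it.

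A *manager* is a randomized rule that sees the whole history and may, at any time, abort any attempt that has taken part in a conflict. It cannot suspend a thread or postpone a restart.

Simultaneous events are linearly ordered. An abort that is due takes effect before the adversary's next action, and the adversary breaks the remaining ties. The adversary may see past random choices but not future ones. It must almost surely generate finitely many events in bounded time.

### 3.2 Conflict Models

In the **acyclic model**, the only restriction is that no request creates a cycle of waiting attempts. This is assumption (c) of [1].

In the **chain model**, a receiver must also be running and must not have been requested before. These are assumptions (a) and (b) of [1], with a grace period that lasts until the attempt ends. The waiting attempts then form disjoint paths.

The *chain length* $k$ of a request counts the receiver and all attempts now waiting for it, directly or indirectly. Thus $2\le k\le n$.

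A manager is **local** if each thread aborts only its own attempts, using only:

- its identifier, a global clock, the parameters $n,\gamma,y$, and a random string that may be shared;
- its own starts, commits and aborts, and the beginnings and ends of its stalls;
- the first request received by each of its attempts, with its chain length.

Later requestors wait without being reported. Every requestor-wins strategy that fixes an unchangeable grace period from this information is local.

### 3.3 Background on the Doubling Rule

In the requestor-wins *doubling rule* of [1], the $j$-th attempt has a nominal abort cost $B_j\ge2^{j-1}B$. When requested, it draws a grace period uniformly from $[0,B_j/(k-1)]$, and it aborts if the period expires.

Corollary 2 of [1] gives a commit within $\log Y+\log\gamma+\log k-\log B+2$ attempts with probability at least 1/2, for a transaction with $\gamma$ conflicts and running time $Y$. Its proof uses $Y$ to bound the time a receiver needs to commit. Hence $Y$ must include stalls, and it depends on the manager. We do not dispute the corollary under this reading. Our parameter $y$ excludes stalls.

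## 4 The Transactional Progress Problem

Each guarantee below is required against every adversary of the model in question, for every transaction, conditioned on any history up to that transaction's start.

- A manager has **budget** $a$ if the probability that the transaction is aborted at least $a$ times is at most 1/2.
- It uses **$a$ expected attempts** if the expected number of attempts is at most $a$.
- It has **expected latency** $L$ if the expected time from start to commit is at most $L$.

Never aborting gives budget 1, but permits exponential latency. The problem is to find the fewest attempts compatible with small latency.

## 5 Analysis for Conflict Chains

### 5.1 The Lower Bound

Let $K$ be the least positive integer with $2^K\ge11\gamma K$, and put
$$d=\left\lfloor\frac{n-1}{2K}\right\rfloor .$$
Then $K\ge2$ and $K=\log\gamma+\log\log\gamma+O(1)$.

**Theorem 1.** *Let $a$ be an integer with $1\le a\le\gamma/K$. In the chain model there is a deterministic adversary, using only transactions of length $y$, with the following property. Against every manager with budget $a$, its first transaction has latency at least $2^dy$ with probability at least $1/4$.*

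*Proof.* Assign one thread to level $d$, and $2K$ threads to each of the levels $0,\dots,d-1$. At time 0 the adversary calls $\mathrm{Serve}(d)$, defined as follows.

> **Serve$(i)$.** Start a transaction $V$ on an idle thread of level $i$. Each of the first $a$ attempts of $V$ proceeds as follows, unless it is aborted.
>
> 1. If $i<d$, the calling attempt requests it as soon as it starts.
> 2. It runs for time $y$.
> 3. If $i>0$, it makes $K$ successive calls to $\mathrm{Serve}(i-1)$.
> 4. It commits.
>
> Return when $V$ commits or is aborted for the $a$-th time.

When an attempt is aborted, all calls in progress below it are cancelled. A transaction and its current attempt are *served* while its call is in progress. If the call returns or is cancelled before the transaction commits, the transaction is *released*. A released transaction makes and receives no new requests.

*The adversary is legal.* Each attempt makes at most $aK\le\gamma$ requests. It is requested at most once, at its start. Requests go to lower levels, so there are no cycles. It remains to check that an idle thread is always available.

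A released transaction commits within $2y$. If it was released by its $a$-th abort, its next attempt has no conflict and takes time $y$. Otherwise, consider the attempts released together by a cancellation. Each has at most $y$ left to run. Any that is stalled has finished running and waits for another of them. All these attempts therefore end within $y$. One that ends by aborting is followed by a conflict-free attempt, which takes another $y$.

Now list the served attempts of level $i+1$ that start at least one transaction as $U_1,U_2,\dots$. They are served during disjoint periods, and each runs for $y$ before starting a transaction. Let $e_r$ be the time at which $U_r$ stops being served. All transactions started by $U_r$ have committed by $e_r+2y$, and $U_{r+2}$ starts none before that time. Breaking ties in favor of commits, at most $2K$ transactions of level $i$ exist at once.

*Quick commits are unlikely.* Call an attempt of level $i$ *fast* if it commits while served, less than $2^iy$ after it starts. Put $\delta=1/(2aK)$. We claim that every served attempt satisfies
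$$\Pr[\text{it is fast}\mid\text{history up to its start}]\le\delta. \tag{1}$$

No attempt of level 0 is fast. Suppose (1) holds at level $i-1$. Call an invocation of $\mathrm{Serve}(i-1)$ *cheap* if it returns through an $a$-th abort or through a fast commit. The budget guarantee and a union bound over its at most $a$ served attempts give
$$\Pr[\text{it is cheap}\mid\text{history up to its start}]\le\frac12+a\delta=\frac12\left(1+\frac1K\right). \tag{2}$$
A call that returns without being cheap lasts at least $2^{i-1}y$.

If an attempt of level $i$ is fast, all its $K$ calls return, and at least $K-1$ of them are cheap. Whether a call is cheap is settled before the next call starts. We can therefore apply (2) successively to any fixed $K-1$ of the calls, counting a cancelled or unmade call as not cheap. The probability that the attempt is fast is at most
$$K\,2^{-(K-1)}\left(1+\frac1K\right)^{K-1}\le\frac{2eK}{2^K}\le\frac{2e}{11\gamma}\le\frac1{2aK}.$$
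The last step uses $4e<11$ and $aK\le\gamma$. This proves (1).

Finally, (2) also holds for the initial call, which is never cancelled. With probability at least $1/2-1/(2K)\ge1/4$ this call is not cheap. Its transaction then does not commit before time $2^dy$. ∎

The adversary reacts only to aborts and commits. It never inspects a coin or a grace period.

### 5.2 A Matching Randomized Strategy

Let $\gamma\ge3$, and let $p\in(0,1)$ be the unique solution of
$$p=(1-p)^\gamma .$$

> **The parity rule.** A receiver acts on the chain length $k$ as follows.
>
> - If $k$ is even, it takes a *short* grace period of $2y$.
> - If $k$ is odd, it takes a *long* grace period of $(2\gamma+2)y$ with probability $p$, and otherwise aborts immediately.
>
> A receiver aborts if its grace period expires.

**Theorem 2.** *In the chain model, under the parity rule, every attempt lasts at most $(2\gamma+3)y$. Conditioned on any history up to its start, it commits with probability at least $p$. Consequently the rule has budget*
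$$\left\lceil\frac{\gamma}{\log\gamma-\log\ln\gamma}\right\rceil,$$
*uses at most $4\gamma/\ln\gamma$ expected attempts, and has expected latency $O(\gamma^2y/\log\gamma)$, for every $n$.*

*Proof.* Call an attempt short or long while it is in a grace period of that kind. Its *depth* is the number of attempts waiting for it, directly or indirectly. A receiver that aborts immediately changes no other attempt's depth, so we may ignore it.

We show by induction over events that short attempts have odd depth, all other attempts have even depth, and no long attempt is aborted.

A new attempt has depth 0. A request gives the receiver depth $k-1$, which has the required parity. It changes no other depth, because the receiver is running. A commit changes no other depth for the same reason.

An attempt that is not short has even depth, so its requests have even chain length. Its receivers are therefore short, and each stalls it for at most $2y$. A long attempt thus commits within $(2\gamma+1)y$, before its grace period expires.

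The remaining event is the abort of a short attempt, of some odd depth $h$. Every attempt it was waiting for, directly or indirectly, loses $h+1$ in depth. This number is even, which completes the induction.

An attempt runs for at most $y$, is stalled for at most $2\gamma y$ while not short, and is short for at most $2y$. This gives the bound on its duration.

For the commit probability there are three cases.

- An attempt that is never requested commits.
- An attempt requested with odd $k$ becomes long, and so commits, with probability $p$.
- An attempt requested with even $k$ becomes short. Its at most $\gamma$ later requests have odd chain length, and each is decided by a fresh coin. With probability at least $(1-p)^\gamma=p$, all its receivers abort immediately. It then commits within $y$.

The probability of $a$ aborts is therefore at most $(1-p)^a=p^{a/\gamma}$. This is at most 1/2 once $a\ge\gamma/\log(1/p)$.

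It remains to estimate $p$. For $q=\ln\gamma/\gamma$ we have $(1-q)^\gamma\le1/\gamma\le q$. Hence $p\le q$, which gives the stated budget. Since $p\le1/2$, we also have $p=(1-p)^\gamma\ge e^{-2p\gamma}$. Thus
$$2p\gamma\ge\ln(1/p)\ge\ln(\gamma/\ln\gamma)\ge\tfrac12\ln\gamma .$$
The expected number of attempts is at most $1/p\le4\gamma/\ln\gamma$, and the latency bound follows. ∎

### 5.3 Discussion

**The threshold.** For fixed $\gamma$, let $a^*(\gamma)$ be the least budget that permits expected latency $y\cdot2^{o(n)}$ in the chain model as $n\to\infty$. Theorems 1 and 2 give the following.

**Corollary 1.** *For $\gamma\ge3$,*
$$\frac\gamma K<a^*(\gamma)\le\left\lceil\frac{\gamma}{\log\gamma-\log\ln\gamma}\right\rceil .$$
*In particular, $a^*(\gamma)=(1+o(1))\gamma/\log\gamma$ as $\gamma\to\infty$.*

**The doubling rule.** Theorem 1 also applies to doubling, although the budget of that rule depends on the stalls.

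**Corollary 2.** *Suppose $\lfloor\gamma/K\rfloor\ge\max\{1,\ d+\log(ny/B)+2\}$. In the chain model, the doubling rule can be made to have latency at least $2^dy$ with probability at least $1/4$. For $\gamma=n$ and $y/B\le n^{O(1)}$, this latency is $y\cdot2^{\Omega(n/\log n)}$.*

*Proof.* Let $a=\lfloor\gamma/K\rfloor$ and $H=2^dy$. Modify the rule so that it performs no abort from time $H$ onward. An $a$-th attempt can then be aborted only if it draws a grace period below $H$. This has probability at most $Hn/(2^{a-1}B)\le1/2$.

The modified rule therefore has budget $a$, and Theorem 1 applies to it. The two rules agree before time $H$, so they are equally likely to commit the first transaction before $H$. For $\gamma=n$ and $y/B\le n^{O(1)}$, we have $K=\Theta(\log n)$ and $a-d\ge n/(2K)-1$, so the hypothesis holds for large $n$. ∎

**Delayed restarts.** The assumption of immediate restarts is necessary. Without it, abort every first attempt that receives a request. Queue the aborted transactions and rerun them one at a time, never aborting a rerun. A rerun is never stalled for positive time, so it takes at most $y$. Every transaction then commits within two attempts and time $(\gamma+n+1)y$. This is essentially the familiar serial fallback.

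## 6 Analysis for Acyclic Conflicts

The parity rule relies on every request meeting a fresh decision. In the acyclic model, the adversary can first watch an attempt survive and only then send others to wait for it.

### 6.1 The Lower Bound for Local Managers

**Theorem 3.** *Let $n\ge4$, $a\ge1$ and $\gamma\ge12+4\log a$. In the acyclic model, a local manager that uses $a$ expected attempts and has expected latency $L$ satisfies*
$$L\ge\frac{\gamma y}{a}\exp\bigl(\varepsilon(\lfloor n/2\rfloor-2)\bigr),\qquad\text{where }\varepsilon=\min\left\{\frac12,\frac{\gamma}{12a}\right\}.$$
*The adversary uses lengths $0$ and $y$, and does not see the manager's random choices.*

*Proof.* We build a sequence of levels, each offering one attempt for the next level to request. We show that the rate at which offered attempts end falls by a factor $1-\varepsilon$ per level.

*The workload.* Put $m=\lfloor n/2\rfloor-1$. Use *workers* $0,\dots,m$, each with its own *helper* thread. From time 0, each worker executes transactions of length $y$ back to back. Its commit and its next start form one step.

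As soon as a worker starts an attempt, its helper requests it, using a transaction of length 0. This is the attempt's first request, and it has $k=2$. When the attempt ends, the helper commits at once. If the helper is aborted earlier, its next attempt makes no request and commits.

We define below an *offer* $O_j$, which is always the current attempt of one of the workers $0,\dots,j$. A *$j$-tick* is an event at which the attempt $O_j$ ends. Worker 0 makes no requests. Each attempt of worker $j\ge1$ makes $\gamma$ successive requests, each to the current $O_{j-1}$, and then runs for $y$. No cycles arise.

Ties are broken in increasing order of worker index, with a helper's actions preceding those of its worker. In particular, no worker requests an attempt before that attempt's helper has done so.

*The offers.* Let $O_0$ be the current attempt of worker 0. For $j\ge1$, give each attempt of worker $j$ an independent positive integer threshold $\tau$, with
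$$F(i):=\Pr[\tau\le i]=\min\{1,\ \varepsilon(3/2)^{i-1}\}\qquad(i\ge1).$$
This attempt is $O_j$ from the $\tau$-th $(j-1)$-tick of its lifetime until its end. At all other times $O_j=O_{j-1}$.

By induction, $O_j$ changes only at $j$-ticks. Each completed request of worker $j$ therefore ends at a different $(j-1)$-tick. An attempt of worker $j$ that commits has thus lived through at least $\gamma$ of these ticks.

Each worker starts at most $T/y+1$ transactions by time $T$. Apply the guarantee on attempts to this adversary stopped after $M$ actions, and let $M\to\infty$. The expected number of events by time $T$ is then seen to be finite, so the adversary is legal.

*Independence.* Fix the manager's random string. A worker sees its own events, its helper's requests and the ends of its stalls. It never sees a request from a higher worker. Hence the events of workers $0,\dots,j$, including their order, are determined by the thresholds of workers $1,\dots,j-1$. The same holds for the $(j-1)$-ticks. All of these are therefore independent of the thresholds of worker $j$.

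*Ticks saved by one attempt.* Suppose an attempt of worker $j$ lives through $x$ ticks of level $j-1$. The number of $j$-ticks in its lifetime, including its end, is $x$ if $\tau>x$ and $\tau+1$ otherwise. The expected number is thus $x-g(x)$, where $g(0)=0$ and
$$g(x)=\mathbb E\bigl[(x-\tau-1)\mathbf 1_{\tau\le x}\bigr]=\sum_{i=1}^{x-1}F(i)-F(x)\qquad(x\ge1).$$
We claim that
$$g(x)\ge\varepsilon(x-3)+\frac\gamma4\,\mathbf 1_{x\ge\gamma}. \tag{3}$$

For $x\le2$, use $g(0)=0$, $g(1)=-\varepsilon$ and $g(2)=-\varepsilon/2$. For $x\ge3$,
$$F(x)\le\tfrac32F(x-1)\le F(x-1)+F(x-2),$$
so $g(x)\ge\sum_{i=1}^{x-3}F(i)$. Every term of this sum is at least $\varepsilon$.

Moreover $1/\varepsilon\le2a$, and hence $2\log(1/\varepsilon)\le\gamma/2-4$. Since $(3/2)^2>2$, we get $F(i)=1$ for all $i\ge\gamma/2-3$. If $x\ge\gamma$, at least $\gamma/2$ terms of the sum equal 1, and each of these exceeds $\varepsilon$ by at least 1/2. This proves (3).

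*Summing over attempts.* Fix a time $T$. Let $N_j$ count the $j$-ticks up to $T$. Let $A_j$ and $C_j$ count the attempts started and the commits made by worker $j$ up to $T$. That worker starts $C_j+1$ transactions in this period. Conditioning at the start of each gives
$$\mathbb EA_j\le a(\mathbb EC_j+1).$$

The attempts of worker $j$ partition the $(j-1)$-ticks. For the attempt still in progress at $T$, count only ticks up to $T$; then $x-g(x)$ remains an upper bound on its expected number of $j$-ticks. By independence and (3),
$$\mathbb EN_j\le(1-\varepsilon)\mathbb EN_{j-1}+3\varepsilon\,\mathbb EA_j-\frac\gamma4\mathbb EC_j\le(1-\varepsilon)\mathbb EN_{j-1}+\frac\gamma4 .$$
The second step uses $3\varepsilon a\le\gamma/4$. Since $\mathbb EN_0\le\mathbb EA_0\le a(T/y+1)$, we obtain
$$\gamma\,\mathbb EC_m\le\mathbb EN_{m-1}\le(1-\varepsilon)^{m-1}a\left(\frac Ty+1\right)+\frac{m\gamma}4 .$$

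The transactions that worker $m$ starts by time $T$ cover $[0,T]$, so $T\le L(\mathbb EC_m+1)$. Combine the last two inequalities, divide by $T$, and let $T\to\infty$. This gives
$$L\ge\frac{\gamma y}{a}(1-\varepsilon)^{-(m-1)}\ge\frac{\gamma y}{a}\,e^{\varepsilon(m-1)},$$
as required. ∎

**Corollary 3.** *Fix $c>0$, and let $\gamma\ge5\log n$. In the acyclic model, every local manager with expected latency at most $n^cy$ needs $\Omega(\gamma n/\log n)$ expected attempts.*

*Proof.* We may assume that $n$ is large and $a\le\gamma n$. Then $\gamma\ge12+4\log a$, and Theorem 3 gives $\exp(\varepsilon(\lfloor n/2\rfloor-2))\le n^{c+1}$. Thus $\varepsilon=O(\log n/n)$. In particular $\varepsilon<1/2$, so $\varepsilon=\gamma/(12a)$, and the claim follows. ∎

### 6.2 Deterministic Strategies

The next result shows that Corollary 3 is tight up to a factor $O(\log n)$ when $\gamma$ is at most polynomial in $n$. It also shows that the dependence on $n$ is due to locality.

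**Theorem 4.** *In the acyclic model the following guarantees can be met in every execution.*

1. *A deterministic local manager commits every transaction within $(n+1)(\gamma+3)+1$ attempts and time $(n+1)(\gamma+3)y$.*
2. *A deterministic centralized manager commits every transaction within $\gamma+1$ attempts and time $(\gamma+1)ny$.*

*Proof.* For the first part, divide time into slots of length $(\gamma+3)y$, owned by the threads in rotation. An attempt first requested at time $t$ takes the deadline $t+y$. If its thread owns the current slot, it instead takes the later of $t+y$ and the end of the slot. It aborts if it reaches its deadline.

Consider a slot beginning at $t_0$. Every deadline set before $t_0$ has passed by $t_0+y$. After that, the owner is not aborted before the slot ends, and each of its stalls ends within $y$. The transaction it was executing at $t_0$ therefore commits by $t_0+(\gamma+2)y$. This proves the latency bound. The bound on attempts follows because every aborted attempt lasts at least $y$.

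For the second part, call the $(\gamma+1)$-st attempt of a transaction *final*. Start at the oldest transaction and follow the path of waits. Whenever this path contains a non-final attempt after its first member, the manager aborts the first such attempt. After the manager has acted, the path consists of the oldest transaction's attempt followed by zero or more final attempts, and its last member is running. Final attempts are never aborted, which gives the bound on attempts.

Fix a transaction $V$ and any bounded initial interval of its lifetime. Call the at most $n$ transactions present at its start, including $V$, *old*, and all later ones *new*. Call an attempt *protected* if it lies on the path, after the manager has acted, at some point of the interval.

A protected attempt is never aborted, so each transaction has at most one. Let $f$ be the number of new transactions that have one. There are then at most $n+f$ protected attempts, and they make at most $\gamma(n+f)$ requests.

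A new transaction is not the oldest while $V$ is alive. Its protected attempt is therefore final, and is the receiver of a request from another protected attempt. Each of its $\gamma$ earlier attempts was aborted during the interval, and was also the receiver of such a request. All these requests are distinct, so
$$(\gamma+1)f\le\gamma(n+f),$$
which gives $f\le\gamma n$. Some protected attempt is running throughout the interval. Its length is therefore at most $(n+f)y\le(\gamma+1)ny$. ∎

## 7 Conclusion

With immediate restarts and adversarial conflict chains, subexponential latency requires $(1+o(1))\gamma/\log\gamma$ attempts. A receiver that knows $\gamma$, $y$ and the parity of its chain can attain this bound. Under arbitrary acyclic conflicts with $\gamma\ge5\log n$, polynomial latency costs local managers a further factor of order at least $n/\log n$.

Several questions remain. Section 6 leaves a logarithmic gap, and its lower bound does not cover receivers that react to every request. We make no claim that the parity rule is competitive for individual conflicts, so it complements the strategies of [1]. Finally, our adversaries choose new conflicts after each restart. We do not know the thresholds for transactions that repeat a fixed sequence of accesses.
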